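# THE SINC KERNEL AS A LIMIT OF JACKKNIFING: THE NORMAL KERNEL AND SOME COMPACTLY SUPPORTED EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which symmetric probability densities $K$ can be turned into the sinc kernel by indefinite jackknifing. By this we mean combining more and more rescaled copies of $K$, with the weights that cancel successive even powers of the bandwidth. If $K$ is infinitely differentiable near the origin, this is possible if and only if $K$ is normal. If $K$ has $k$ continuous derivatives there, it is possible only when $K$ is within Kolmogorov distance $C/k$ of a normal law. The order $1/k$ is sharp: for every large $k$ we construct a compactly supported unimodal $C^k$ density, at a distance of this order, whose jackknives converge to the sinc kernel uniformly and in $L^2$. For integrable failure rates with a nonvanishing, exponentially decreasing Fourier transform, we show that the best jackknife of a square integrable $K$ asymptotically matches the mean integrated square error of the best Fourier integral estimate exactly when the sinc kernel is an $L^2$ limit of jackknives of $K$.

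## 1. Introduction and Summary

The bias of a kernel estimate of a failure rate or a density can be reduced in two classical ways. One is the generalized jackknife, which combines estimates at several bandwidths [Schucany and Sommers (1977); see also Jones and Foster (1993)]. The other is the Fourier integral estimate, whose kernel is $S(x)=\sin x/(\pi x)$ [Davis (1977); see also Glad, Hjort and Ushakov (2007)].

Singpurwalla and Wong (1980), henceforth SW(1980), introduced the second method for failure rates and sought to explain its accuracy by the first. They conjectured that jackknifing without end produces an oscillating, nonintegrable kernel. Their introduction doubts that $S$ itself arises in this way, while their last section suggests that it could. This leads us to ask: *from which kernels $K$ can jackknifing reach $S$, if the bandwidths may be chosen freely?*

One affirmative case is known. When the bandwidths coalesce, the jackknives of the normal kernel become the kernels of Wand and Schucany (1990), and these tend to $S$ after rescaling [see Marron and Wand (1992) and Hansen (2005)]. Ascoli (2018) studies jackknives of the normal kernel with a growing number of distinct bandwidths. We know of no earlier necessary condition on $K$, and of no example other than the normal.

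In Section 3 we reduce the question to a factorization of the normal law, and we find all the bandwidths that work for the normal kernel. In Section 4 we show that a density which has $k$ continuous derivatives near the origin, and from which $S$ can be reached, is within $C/k$ of a normal law. Infinite differentiability near this one point therefore forces normality.

One might expect the smoothness assumption to be removable. In Section 5 we show that no finite number of derivatives forces normality, even for unimodal kernels of compact support, and that the order $1/k$ is exact. The bandwidths in our examples are the zeros of a Bessel function. In Section 6 we translate these results into statements about the mean integrated square error (MISE) of failure rate estimates.

## 2. Preliminaries: Jackknifed Kernel Estimates

For an even function $L$, with the bandwidth absorbed in it, the kernel estimate of a failure rate $h$ from ordered lifetimes $X_{(1)}\le\dots\le X_{(n)}$ is
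$$h_L(n,x)=\sum_j \frac{L(X_{(j)}-x)}{n-j+1}. \tag{2.1}$$
We write $\hat L(t)=\int e^{itx}L(x)\,dx$, so that $\hat S$ is the indicator of $[-1,1]$.

Throughout, $K$ is a symmetric probability density. For $c=(c_1,\dots,c_m)$ with $0<c_1<\dots<c_m$, the *jackknife* of $K$ is
$$K_c(x)=\sum_{j=1}^m \frac{w_j}{c_j}K\Big(\frac{x}{c_j}\Big),\qquad w_j=\prod_{i\ne j}\Big(1-\frac{c_j^2}{c_i^2}\Big)^{-1}. \tag{2.2}$$
The $w_j$ are the Lagrange weights for extrapolating to $0$ from the nodes $c_j^2$. They are the only weights with $\sum w_j=1$ and $\sum w_jc_j^{2i}=0$ for $1\le i<m$. The class $\mathcal J(K)$ of all jackknives of $K$ is closed under changes of scale. In a sequence from $\mathcal J(K)$, all the bandwidths may change from one term to the next.

**Definition 2.1:** Kernels $L_m$ tend to $S$ *weakly* if $\int L_m(x)e^{-ux^2}dx\to\int S(x)e^{-ux^2}dx$ for every $u>0$.

Uniform convergence, $L^2$ convergence, and convergence as tempered distributions each imply weak convergence. Our necessary conditions thus apply to all three.

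**Definition 2.2:** For an integer $k\ge1$, $K$ is *smooth of degree $k$ at the origin* if $K(x)$ equals a polynomial in $|x|$ plus $O(|x|^k)$ as $x\to0$.

This holds if $K$ is $C^k$ near $0$. It also permits a corner at $0$.

Below, $W$ has density $K$, $Z$ is standard normal, and $E_1,E_2,\dots$ are standard exponential, all independent. The distance of $K$ from normality is
$$d(K)=\inf_{\sigma>0}\ \sup_x|P(W\le x)-P(\sigma Z\le x)|.$$
The letter $C$ denotes positive absolute constants.

## 3. A Criterion for Convergence to the Sinc Kernel

Put $T_c=\sum_j E_j/c_j^2$. The partial fraction expansion
$$\prod_j(1+u/c_j^2)^{-1}=\sum_j w_j(1+u/c_j^2)^{-1}$$
gives the familiar formula
$$P(T_c>v)=\sum_j w_je^{-c_j^2v},\qquad v\ge0. \tag{3.1}$$
It allows us to replace the signed weights by a probability law.

**Lemma 3.1:** Along any sequence of bandwidth vectors, $K_c\to S$ weakly if and only if $W^2/T_c\to2Z^2$ in distribution.

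**Proof:** By (3.1),
$$\int K_c(x)e^{-ux^2}dx=\sum_j w_jE\,e^{-uc_j^2W^2}=P(W^2/T_c<1/u).$$
By Parseval's formula,
$$\int S(x)e^{-ux^2}dx=(4\pi u)^{-1/2}\int_{-1}^1e^{-t^2/4u}dt=P(2Z^2<1/u).\qquad //$$

**Lemma 3.2:** If $ET_c$ is bounded along a sequence, then along a subsequence $T_c$ converges in mean square to a variable
$$T=\gamma+\sum_{j\ge1}a_jE_j,\qquad \gamma\ge0,\quad a_1\ge a_2\ge\dots\ge0,\quad \sum a_j<\infty. \tag{3.2}$$
Along this subsequence, $ET_c^p\to ET^p<\infty$ for every $p>0$.

**Proof:** Let $A$ bound $ET_c=\sum c_j^{-2}$. Then $c_j^{-2}\le A/j$. Along a subsequence, therefore, the vectors $(c_j^{-2})$, padded with zeros, converge in $\ell^2$ to some $(a_j)$, and $ET_c$ converges to some $A'\ge\sum a_j$. Since $T_c-ET_c=\sum c_j^{-2}(E_j-1)$, we obtain (3.2) with $\gamma=A'-\sum a_j$. Minkowski's inequality gives $ET_c^p\le A^p\Gamma(p+1)$ for $p\ge1$, and the moments converge by uniform integrability. //

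Since $ET_c^2\le2(ET_c)^2$, the Paley–Zygmund inequality gives
$$P(T_c\ge\tfrac12ET_c)\ge\tfrac18. \tag{3.3}$$

**Theorem 3.3:** $S$ is a weak limit of jackknives of $K$ if and only if $W/\sqrt T$ is normal with variance 2 for some nonzero $T$ of the form (3.2).

**Proof:** Suppose that $K_c\to S$ weakly. If $ET_c\to\infty$ along a subsequence, then (3.3) gives $\liminf P(W^2/T_c<\varepsilon)\ge1/8$ along it for every $\varepsilon>0$. This contradicts Lemma 3.1. So Lemma 3.2 supplies a limit $T$. It is nonzero, since otherwise $W^2/T_c\to\infty$. By Lemma 3.1, $W^2/T$ has the law of $2Z^2$, and $W$ is symmetric.

Conversely, every $T$ in (3.2) is a limit in distribution of variables $T_c$. To see this, truncate the series, replace $\gamma$ by $m$ further exponentials with coefficients $\gamma/m$, and perturb the coefficients so that they are positive and distinct. Now apply Lemma 3.1. //

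### 3.1 The normal kernel

**Theorem 3.4:** Let $K$ be normal, scaled so that $\hat K(t)=e^{-t^2}$.

(i) $K_c\to S$ weakly if and only if $\sum c_j^{-2}\to1$ and $\sum c_j^{-4}\to0$. The convergence is then uniform and in $L^2$.

(ii) Every $L^2$ limit of jackknives of $K$ is either a rescaled sinc kernel or an integrable function.

**Proof:** By (3.1), $\hat K_c(t)=P(T_c>t^2)$.

(i) The two conditions say that $T_c\to1$ in mean square. They are sufficient because $|\hat K_c-\hat S|\le1$ and
$$\int|\hat K_c-\hat S|=2E|\sqrt{T_c}-1|\le2E|T_c-1|.$$
Conversely, suppose that $K_c\to S$ weakly. By the preceding proof, $ET_c$ is bounded, and each subsequential limit $T$ makes $Z^2/T$ equal in law to $Z^2$. The first two moments give $ET^{-1}=ET^{-2}=1$, so $T=1$.

(ii) Let $K_c\to L$ in $L^2$. By (3.3), $ET_c$ is bounded, so $\hat L(t)=P(T>t^2)$ almost everywhere, with $T$ as in (3.2). If $a_1=0$, then $L$ is zero or a rescaled sinc kernel. If $a_1>0$, then $T$ has a density $f\le1/a_1$, and
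$$\int(\hat L')^2=4\int_0^\infty\sqrt v\,f(v)^2dv\le4E\sqrt T/a_1<\infty.$$
Hence $(1+|x|)L\in L^2$, and so $L\in L^1$. //

Suppose that we use the first $m$ terms of a fixed increasing sequence $(c_j)$. If $\sum c_j^{-2}=\infty$, the suitably rescaled jackknives tend to $S$. If $\sum c_j^{-2}<\infty$, the jackknives tend to an integrable kernel. For the normal kernel, then, the conjecture of SW(1980) holds in the first case and fails in the second.

## 4. Kernels Which Are Smooth at the Origin

We shall show that smoothness of $K$ at the origin keeps the zeros of $ET^{-z}$ far away, and that this forces $T$ to be nearly constant. Identifying a law from the absence of zeros of its transform is an idea going back to Cramér and Marcinkiewicz. For a quantitative result of that kind, see Eremenko and Fryntov (2021). We need the following version.

**Lemma 4.1:** There is an absolute constant $A_0\ge1$ with the following property. Let $f$ be analytic near the closed unit disc and real on $[-1,1]$, with $f(0)=f'(0)=0$. Suppose that
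$$\operatorname{Re}f(z)\le f(\operatorname{Re}z)\quad(|z|\le1),\qquad 0\le f''(x)\le1/|x|\quad(0<|x|\le1).$$
Then $|f(z)|\le A_0|z|^2$ for $|z|\le1/2$.

**Proof:** Put $A=\max\{f(1),f(-1)\}$. By convexity, $\operatorname{Re}f\le A$ on the disc. Carathéodory's inequality then bounds each Taylor coefficient of $f$ by $2A$, so $|f(z)|\le4A|z|^2$ for $|z|\le1/2$. It remains to bound $A$.

Suppose that $A_n\to\infty$ for a sequence $f_n$ of such functions. By the coefficient bound, a subsequence of $f_n/A_n$ converges locally uniformly in the open disc. The limit has zero second derivative on $(0,1)$ and vanishes with its derivative at $0$, so it is identically zero. Thus $f_n(\pm\frac12)$ and $f_n'(\pm\frac12)$ are $o(A_n)$. Since $0\le f_n''\le2$ for $\frac12\le|x|\le1$, we get $f_n(\pm1)=o(A_n)$, a contradiction. //

We also use a moment inequality [Karlin, Proschan and Barlow (1961); Borell (1973)]: *if a positive random variable $T$ has a log-concave density, then $ET^p/\Gamma(p+1)$ is log-concave in $p\ge0$.* It applies to each $T_c$, because convolution preserves log-concavity. The conclusion passes to the limits in Lemma 3.2.

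**Theorem 4.2:** Suppose that $S$ is a weak limit of jackknives of $K$, and that $K$ is smooth of degree $k$ at the origin. Then $d(K)\le C/k$.

**Proof:** Take $T$ from the first part of the proof of Theorem 3.3. Put $M(z)=E|W|^{2z}$ and $\Psi(z)=ET^{-z}$. By independence,
$$M(z)\Psi(z)=M_0(z):=E(2Z^2)^z=4^z\,\Gamma(z+\tfrac12)/\sqrt\pi,\qquad \operatorname{Re}z>-\tfrac12. \tag{4.1}$$
In particular, both factors are finite for real $z>-1/2$. As $T$ also has all positive moments, $\Psi$ is entire.

In $M(z)=2\int_0^\infty x^{2z}K(x)dx$, subtract the polynomial of Definition 2.2 on an interval $(0,x_0)$ and integrate it separately. This continues $M$ meromorphically to the half-plane $\operatorname{Re}z>-(k+1)/2$, with real poles only. Identity (4.1) persists there. The gamma function has no zeros, so a zero of $\Psi$ in this half-plane must be a pole of $M$, and hence real. But $\Psi$ is positive on the real axis. Thus $\Psi$ has no zeros in the half-plane, and $\Lambda=\log\Psi$ is analytic there, with $\Lambda(0)=0$.

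On the real axis $\Lambda$ is convex. For $x>0$, convexity of $\log M$ and (4.1) give
$$\Lambda''(x)\le(\log\Gamma)''(x+\tfrac12)=\sum_{i\ge0}(x+i+\tfrac12)^{-2}\le1/x.$$
For $x<0$, the moment inequality gives
$$\Lambda''(x)\le(\log\Gamma)''(|x|+1)\le1/|x|.$$
Also $|\Psi(z)|\le\Psi(\operatorname{Re}z)$. With $R=k/2$, Lemma 4.1 therefore applies to $f(z)=\Lambda(Rz)/R-\Lambda'(0)z$. It yields
$$|\Lambda(iy)-iy\Lambda'(0)|\le A_0y^2/R,\qquad |y|\le R/2. \tag{4.2}$$

Let $\sigma^2=2e^{-\Lambda'(0)}$. The characteristic functions of $\log W^2$ and $\log(\sigma^2Z^2)$ are $M_0(iy)e^{-\Lambda(iy)}$ and $M_0(iy)e^{-iy\Lambda'(0)}$. Since $|M_0(iy)|=(\cosh\pi y)^{-1/2}$, (4.2) shows that they differ by at most
$$2A_0\,y^2e^{-|y|}/R\qquad\text{for } |y|\le R/(2A_0).$$
The density of $\log Z^2$ is bounded. Esseen's smoothing inequality [Feller (1971, XVI.3)] now shows that the two distribution functions differ by at most $C/R$. By symmetry, the same holds for $W$ and $\sigma Z$. //

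**Theorem 4.3:** Let $K$ be smooth of every degree at the origin. Then $S$ is a weak limit of jackknives of $K$ if and only if $K$ is normal. The same is true for uniform limits and for $L^2$ limits.

**Proof:** If $S$ is such a limit, Theorem 4.2 gives $d(K)=0$, so $K$ is normal. The converse is Theorem 3.4(i). //

## 5. Compactly Supported Kernels Whose Jackknives Tend to the Sinc Kernel

Let $k$ be large, and put
$$\ell=2k+2,\qquad \nu=\ell+\tfrac12,\qquad Q=\ell(\ell+1).$$
Let $B$ be the probability density proportional to $(1-x^2)^\ell$ on $[-1,1]$. In this section $c_1<c_2<\cdots$ are the positive zeros of the Bessel function $J_\nu$. Constants in $O(\cdot)$ are absolute.

The choice is suggested by Theorem 3.3. The variable $\sum E_j/c_j^2$ is a multiple of the exit time of Brownian motion from a ball in dimension $2\nu+2$ [Ciesielski and Taylor (1962)], and $B$ is the density of one coordinate of a uniform point on the corresponding sphere. In high dimension the required factorization nearly holds. We shall find the limit of the jackknives of $B$, and then correct $B$ so that the limit becomes exactly $S$.

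We use the following facts [Watson (1944, Chapters 3, 15 and 18)]. First, $c_1>\nu$, $c_{j+1}-c_j>\pi$, and $c_j\sim\pi j$. In particular, $c_j>\pi j$. Second,
$$g(t):=\hat B(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)=\prod_j(1-t^2/c_j^2). \tag{5.1}$$
Third, as $\ell$ is even, $x^{\ell+1}g(x)$ is a constant multiple of
$$\psi(x)=\operatorname{Im}\{e^{ix}P(x)\},\qquad P(x)=\sum_{a=0}^{\ell}\frac{(\ell+a)!}{a!\,(\ell-a)!}\Big(\frac{i}{2x}\Big)^a. \tag{5.2}$$
Bessel's equation shows that $u_j(t)=\psi(c_jt)/\{c_j\psi'(c_j)\}$ satisfies
$$u_j''=(Q/t^2-c_j^2)u_j,\qquad u_j(1)=0,\qquad u_j'(1)=1. \tag{5.3}$$
Finally, the Fourier–Bessel expansion $t^\nu=\sum 2J_\nu(c_jt)/\{c_jJ_{\nu+1}(c_j)\}$ reads
$$-2\sum_ju_j(t)=t^{\ell+1}\quad\text{in }L^2(0,1). \tag{5.4}$$

Let $G_m$ be the Fourier transform of the jackknife of $B$ at $(c_1,\dots,c_m)$. By (5.1), its weights are $-2\theta_{jm}/\{c_jg'(c_j)\}$, where $\theta_{jm}=\prod_{i>m}(1-c_j^2/c_i^2)$. Hence
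$$G_m(t)=-2t^{-\ell-1}\sum_j\theta_{jm}u_j(t),\qquad t>0. \tag{5.5}$$
Here $0\le\theta_{jm}\le1$, $\theta_{jm}=0$ for $j>m$, and $\theta_{jm}\to1$ as $m\to\infty$. We must therefore study the series (5.4) outside its interval of orthogonality. This takes three lemmas.

**Lemma 5.1:** For fixed $\ell$, $G_m\to1$ uniformly on $[0,\frac12]$.

**Proof:** Comparing power series, the $m$th derivative of $\cos\sqrt y$ is
$$(-1)^m\frac{m!}{(2m)!}\cdot\Gamma(m+\tfrac12)(2/\sqrt y)^{m-1/2}J_{m-1/2}(\sqrt y).$$
As in (5.1), the second factor is a characteristic function evaluated at $\sqrt y$. Thus the $m$th derivative of $y\mapsto g(t\sqrt y)=\int B(x)\cos(tx\sqrt y)\,dx$ is at most $t^{2m}m!/(2m)!$ in modulus for $y\ge0$. The Lagrange remainder formula gives
$$|1-G_m(t)|\le t^{2m}c_1^2\cdots c_m^2/(2m)!.$$
The $2m$th root of this bound tends to $\pi t/2$, which is less than one at $t=\frac12$. //

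Put $\delta=\ell^{-5/6}$ and $N=\ell^{10}$. Call a zero *high* if it exceeds $(N+\frac12)\pi$, and *low* otherwise. There are at most $N$ low zeros, and their reciprocals sum to at most $C\log\ell$.

**Lemma 5.2:** For all sufficiently large $\ell$:

(i) $|u_j'(t)|\le2\ell+1$ for all $j$ and all $t\ge1$;

(ii) $|u_j'(1+r)-u_j'(1-r)|\le C\ell^{1/2}/c_j$ for all $j$ and $0\le r\le\delta$;

(iii) the high zeros correspond one-to-one to the integers $p>N$, and if $c_j$ corresponds to $p$, then for $t\ge\frac12$,
$$u_j'(t)=\cos\pi p(t-1)+\frac{Q(t-1/t)}{2\pi p}\sin\pi p(t-1)+O\Big(\frac{Q^2t^2}{p^2}\Big).$$

**Proof:** We drop the subscript $j$. Note that $\omega^2:=c^2-Q>\nu^2-Q=\frac14$.

(i) For $t\ge1$ the function $y(t)=c^2-Q/t^2$ is positive and increasing. By (5.3), $u^2+u'^2/y$ is nonincreasing. Hence
$$u'^2\le y(t)/y(1)\le c^2/\omega^2\le1+4Q=(2\ell+1)^2.$$

(ii) Write (5.3) as $u''+\omega^2u=\epsilon u$, where $\epsilon(t)=Q(t^{-2}-1)=O(\ell^2\delta)$ for $|t-1|\le\delta$. For $|r|\le\delta$,
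$$u(1+r)=\frac{\sin\omega r}{\omega}+\int_0^r\frac{\sin\omega(r-s)}{\omega}\,(\epsilon u)(1+s)\,ds.$$
The integral operator has norm $O(\ell^2\delta^3)=O(\ell^{-1/2})$ in the supremum norm. So $|u(1+r)|\le2\min(\delta,1/\omega)$. This is at most $C\ell\delta/c$, as one sees by using $\delta$ when $c\le2\nu$ and $1/\omega\le2/c$ otherwise. Differentiating the integral equation, we get
$$|u'(1+r)-\cos\omega r|\le C\ell^3\delta^3/c=C\ell^{1/2}/c.$$
Since the cosine is even, (ii) follows.

(iii) We have $(\ell+a)!/(\ell-a)!\le Q^a$, with equality for $a=1$. So for $x\ge Q$, $P(x)=e^{iQ/(2x)}+O(Q^2/x^2)$ and $P'(x)=O(Q/x^2)$. Thus
$$\psi(x)=\sin\Big(x+\frac Q{2x}\Big)+O\Big(\frac{Q^2}{x^2}\Big),\qquad \psi'(x)=\cos\Big(x+\frac Q{2x}\Big)+O\Big(\frac{Q^2}{x^2}\Big).$$
For $p>N$, the interval $|x-\pi p|\le\pi/2$ therefore contains exactly one zero, namely $c=\pi p-Q/(2\pi p)+O(Q^2/p^2)$. Substituting in $u'(t)=\psi'(ct)/\psi'(c)$ gives
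$$u'(t)=\cos\Big(\pi p(t-1)-\frac{Q(t-1/t)}{2\pi p}\Big)+O\Big(\frac{Q^2t}{p^2}\Big).$$
Expanding the cosine proves (iii). //

The signed measures on $[1,\infty)$ with finite norm
$$\|\mu\|=\int t^{\ell/2}\,|\mu|(dt)$$
form a commutative Banach algebra under multiplicative convolution $*$. Its unit is the point mass $\Delta$ at $1$. Put
$$\mu_0=2\Delta-2\ell\,t^{-2\ell-1}dt,\qquad \tau_0=\tfrac12\Delta+\tfrac{\ell}{2}\,t^{-\ell-1}dt.$$
The integrals of $t^{-z}$ against these measures are $2(z+\ell)/(z+2\ell)$ and its reciprocal. Hence $\mu_0*\tau_0=\Delta$. The measure $\tau_0$ is positive, and $\|\tau_0\|=3/2$.

**Lemma 5.3:** For each large $\ell$, $G_m$ converges in $L^1(0,\infty)$ and in $L^2(0,\infty)$ to $G(t)=\mu((t,\infty))$, where $\mu$ is a signed measure on $[1,\infty)$ of total mass one. Moreover, $\|\mu-\mu_0\|\to0$ as $\ell\to\infty$.

**Proof:** *Convergence.* For a high zero put $e_p(t)=u_j(t)-\{\sin\pi p(t-1)\}/(\pi p)$, so that $e_p(1)=0$. The sines are orthonormal on each interval of length two. For bounded multipliers $b_p$, Lemma 5.2(iii) and the Cauchy–Schwarz inequality therefore give
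$$\Big\|\sum_{p>N}b_pe_p'\Big\|_{L^2[a,a+2]}\le CQ^2a^2\Big(\sum_{p>N}\frac{b_p^2}{p^2}\Big)^{1/2},\qquad a\ge\tfrac12. \tag{5.6}$$
Thus $U=\sum u_j$ converges locally in $L^2$ on $[\frac12,\infty)$, and $U=U_1+U_2+U_3$, where
$$U_1=\sum_{\text{low}}u_j,\qquad U_2=\sum_{p>N}e_p,\qquad U_3(t)=\sum_{p>N}\frac{\sin\pi p(t-1)}{\pi p}.$$
The function $U_1$ is smooth. The function $U_2$ is locally absolutely continuous, and (5.6) gives
$$\|U_2'\|_{L^2[a,a+2]}\le Ca^2/\ell. \tag{5.7}$$
The function $U_3$ is a sawtooth of period two minus the first $N$ terms of its Fourier series. It is odd about $t=1$, and its variation over a period is $O(N)$. We take it right-continuous.

Define $G=1$ on $[0,\frac12)$ and $G=-2t^{-\ell-1}U$ on $[\frac12,\infty)$. Apply (5.6) and the orthonormality of the sines with $b_p=1-\theta_{jm}$, and treat the finitely many low terms by Lemma 5.2(i). For fixed $\ell$, the $L^2[a,a+2]$ norm of $\sum(1-\theta_{jm})u_j$ is then at most $a^3\eta_m$, where $\eta_m\to0$ does not depend on $a$. By (5.5) and Lemma 5.1, $G_m\to G$ in $L^1$ and in $L^2$.

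By (5.4), $G=1$ on $[0,1)$. Also $G(1)=-2U_3(1+)=-1$. Put $\mu=-dG$. It is carried by $[1,\infty)$ and, like $\mu_0$, has an atom of size 2 at $t=1$.

*The range $1<t\le1+\delta$.* Let $D(r)=U(1+r)+U(1-r)$ for $0<r\le\delta$. The term $U_3$ cancels, so $D$ is absolutely continuous and $D(0+)=0$. By Lemma 5.2(ii) and (5.7),
$$\eta:=\int_0^\delta|D'|\le C\delta\,\ell^{1/2}\log\ell+C/\ell=O(\ell^{-1/3}\log\ell).$$
Using (5.4) for $U(1-r)$, we have
$$G(1+r)=-\Big(\frac{1-r}{1+r}\Big)^{\ell+1}-\frac{2D(r)}{(1+r)^{\ell+1}}.$$
Since $|D|\le\eta$, the second term contributes to $\mu$ a measure of norm at most $6\eta$. The first term contributes the density $-2(\ell+1)(1-r)^\ell(1+r)^{-\ell-2}$. Its ratio to the density of $\mu_0$ is
$$\frac{\ell+1}{\ell}\cdot\frac{(1-r^2)^\ell}{1+r}=1+O(\ell^{-2/3}).$$
As $\|\mu_0\|\le4$, the norm of $\mu-\mu_0$ on this range tends to zero.

*The range $t>1+\delta$.* By Lemma 5.2(i), (5.7), and the description of $U_3$, the variation of $U$ over $[a,a+2]$ is at most $C\ell^{11}a^2$ for $a\ge1$. Hence $|U(t)|\le C\ell^{11}t^3$, and
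$$\int_{(a,a+2]}t^{\ell/2}|\mu|(dt)\le C\ell^{12}a^{1-\ell/2}.$$
The sum over $a=1+\delta,\,3+\delta,\dots$ is at most $C\ell^{12}(1+\delta)^{-\ell/4}$. This tends to zero because $\ell\delta=\ell^{1/6}$. The norm of $\mu_0$ on this range is $\frac43(1+\delta)^{-3\ell/2}$, which also tends to zero.

Finally, $G(t)\to0$ as $t\to\infty$. So $G(t)=\mu((t,\infty))$, and $\mu$ has total mass $G(1-)=1$. //

**Theorem 5.4:** For every sufficiently large $k$ there is a symmetric unimodal probability density $K\in C^k(\mathbb R)$, supported on $[-1,1]$, such that:

(i) $\frac13B\le K\le2B$, where $B$ is the density proportional to $(1-x^2)_+^{2k+2}$;

(ii) the jackknife of $K$ at the first $m$ positive zeros of $J_{2k+5/2}$ converges to $S$, uniformly and in $L^2$, as $m\to\infty$;

(iii) $1/(Ck)\le d(K)\le C/k$.

**Proof:** We have $\mu*\tau_0=\Delta+(\mu-\mu_0)*\tau_0$. By Lemma 5.3 and the Neumann series, for large $\ell$ the measure $\mu$ has an inverse $\tau$ with $\|\tau-\tau_0\|\le1/6$. Its total mass is one. Define
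$$K(x)=\int sB(sx)\,\tau(ds). \tag{5.8}$$
Then $K$ is even, has integral one, and vanishes outside $[-1,1]$. Since $B\in C^{\ell-1}$ and $\int s^{k+1}|\tau|(ds)=\|\tau\|<\infty$, we have $K\in C^k$.

(i) For $s\ge1$ we have $0\le B(sx)\le B(x)$. Replacing $\tau$ by $\tau_0$ in (5.8) therefore changes $K$ by at most $B/6$. The resulting function lies between $\frac12B$ and $\frac32B$. This proves (i), and in particular $K\ge0$. Similarly, for $x>0$ we have $0\le-B'(sx)\le-sB'(x)$. Since $\ell/2\ge3$, this gives $-K'\ge(\frac12-\frac16)(-B')\ge0$ on $(0,\infty)$. So $K$ is unimodal.

(ii) The Fourier transform of the $m$th jackknife of $K$ is $\int G_m(t/s)\,\tau(ds)$. Dilation by $s\ge1$ multiplies $L^1$ and $L^2$ norms by at most $s$. By Lemma 5.3, the transform converges in both norms on $t>0$ to
$$\int G(t/s)\,\tau(ds)=(\mu*\tau)((t,\infty))=\Delta((t,\infty)).$$
This equals $\hat S(t)$ almost everywhere. Fourier inversion and Parseval's formula give (ii).

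(iii) The upper bound is Theorem 4.2. For the lower bound, let $W_0$ have density $B$, and put $V(v)=P(|W_0|\le e^v)$. With $x=e^v$ we have $V''(v)=2xB(x)+2x^2B'(x)$. This is bounded uniformly in $\ell$, because $B(0)=O(\sqrt\ell)$ and $1-x^2\le e^{-x^2}$.

Next, $\int(\log s)^2|\tau|(ds)\le8\|\tau\|/\ell^2$, and so $v_0:=\int\log s\,\tau(ds)=O(1/\ell)$. Taylor's formula gives
$$P(|W|\le e^v)=\int V(v+\log s)\,\tau(ds)=V(v+v_0)+O(\ell^{-2}).$$
Thus $d(K)=d(B)+O(\ell^{-2})$.

Let $\varphi$ be the standard normal density. Expanding $(1-x^2/(2\ell))^\ell$ and integrating, we find for $|x|\le2$ that
$$P(\sqrt{2\ell}\,W_0\le x)=P(Z\le x)+\frac{(x^3+3x)\varphi(x)}{8\ell}+O(\ell^{-2}).$$
For $P(\sigma Z\le x)$ to agree with this to within $o(1/\ell)$ at a fixed $x\ne0$, we need $1/\sigma-1=(x^2+3)/(8\ell)+o(1/\ell)$. This cannot hold at both $x=1$ and $x=2$ along any subsequence. Hence $\liminf\ell\,d(B)>0$, which proves (iii). //

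## 6. A Comparison of the Mean Integrated Square Errors

As in SW(1980), we take $h$ to be integrable, and we set $h=0$ on the negative axis. With $H=\int h$, a lifetime is infinite with probability $e^{-H}$, and the sum (2.1) runs over the finite lifetimes. We assume that the Fourier transform $\Phi_h$ of $h$ has no real zeros, and that for some $\rho,r>0$,
$$\log|\Phi_h(t)|\sim-\rho|t|^r\qquad(|t|\to\infty). \tag{6.1}$$
The first example of SW(1980), $h(x)=(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}$, satisfies these assumptions with $\rho=1$ and $r=\frac12$. Put
$$\mathrm{MISE}_n(L)=E\int_{-\infty}^{\infty}\{h_L(n,x)-h(x)\}^2dx,\qquad \lambda_n=\Big(\frac{\log n}{2\rho}\Big)^{1/r}.$$

For a class $\mathcal C$ of real even $L^2$ kernels which is closed under changes of scale, define
$$\kappa(\mathcal C)=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\tfrac12\int\hat L^2:\ L\in\mathcal C,\ \int_{-1}^1(1-\hat L)^2\le\varepsilon\Big\}\in[1,\infty],$$
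with $\inf\emptyset=\infty$. The next lemma adapts the calculations of Watson and Leadbetter (1963) and Davis (1977) for densities.

**Lemma 6.1:** Under the above assumptions on $h$,
$$\frac{\pi n}{(e^H-1)\lambda_n}\ \inf_{L\in\mathcal C}\mathrm{MISE}_n(L)\to\kappa(\mathcal C).$$

**Proof:** Let $Y(u)$ be the number at risk at time $u$. The martingale decomposition of the Nelson–Aalen estimator [Aalen (1978)] gives
$$\sum_j\frac{e^{itX_{(j)}}}{n-j+1}=\Phi_h(t)+\xi_n(t)-\int e^{itu}1\{Y(u)=0\}h(u)\,du.$$
Here $E\xi_n(t)=0$, and
$$E|\xi_n(t)|^2=v_n:=\int E\Big[\frac{1\{Y(u)>0\}}{Y(u)}\Big]h(u)\,du.$$
The variable $Y(u)$ is binomial with success probability $\exp(-\int_0^uh)\ge e^{-H}$. So $nv_n\to e^H-1$ by dominated convergence. The last term of the decomposition has mean square at most $H^2(1-e^{-H})^n=o(v_n)$. By Parseval's formula and Minkowski's inequality, uniformly in $L$,
$$\mathrm{MISE}_n(L)\sim\frac1{2\pi}\int\{(1-\hat L)^2|\Phi_h|^2+v_n\hat L^2\}.$$
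If $\hat L(t)=\hat L_0(t/\lambda)$, the right-hand side equals
$$\frac{v_n\lambda}{\pi}\cdot\frac12\int\{\Omega\,(1-\hat L_0)^2+\hat L_0^2\},\qquad \Omega(s)=\frac{|\Phi_h(\lambda s)|^2}{v_n}. \tag{6.2}$$

Fix $0<\alpha<1$. First take $\lambda=(1-\alpha)\lambda_n$. By (6.1) and the absence of zeros, $\inf_{|s|\le1}\Omega(s)\to\infty$. Along any sequence of kernels for which the integral in (6.2) stays bounded, we therefore have $\int_{-1}^1(1-\hat L_0)^2\to0$. So the lower limit of the quantity in the lemma is at least $(1-\alpha)\kappa$.

Next suppose that $\kappa<\infty$, and take $\lambda=(1+\alpha)\lambda_n$. By (6.1), both the supremum and the integral of $\Omega$ over $|s|>1$ tend to zero. Choose $L_0\in\mathcal C$ with $\int_{-1}^1(1-\hat L_0)^2\le v_n^2$ and $\frac12\int\hat L_0^2\le\kappa+\alpha$. Since $\Omega\le H^2/v_n$, we get $\int\Omega(1-\hat L_0)^2\to0$. So the upper limit is at most $(1+\alpha)(\kappa+\alpha)$. Now let $\alpha\downarrow0$. //

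**Theorem 6.2:** Let $h$ satisfy the assumptions of this section, let $K$ be square integrable, and write $S_b(x)=S(x/b)/b$. Then
$$\frac{\inf_c\mathrm{MISE}_n(K_c)}{\inf_b\mathrm{MISE}_n(S_b)}\to\kappa(\mathcal J(K))\in[1,\infty],$$
a limit which does not depend on $h$. The limit equals one if and only if $S$ is an $L^2$ limit of jackknives of $K$. In particular:

(i) if $K$ is smooth of every degree at the origin, the limit is one if and only if $K$ is normal;

(ii) the limit is one for each of the kernels of Theorem 5.4.

**Proof:** The class $\{S_b\}$ has $\kappa=1$, so Lemma 6.1 gives the limit. By definition, $\kappa(\mathcal J(K))=1$ if and only if some sequence of jackknives has $\hat K_c\to1$ in $L^2(-1,1)$ and $\int\hat K_c^2\to2$. This is equivalent to $\hat K_c\to\hat S$ in $L^2(\mathbb R)$. Statements (i) and (ii) follow from Theorems 4.3 and 5.4. //

### 6.1 Examples

(i) SW(1980) list six standard kernels: the rectangular, triangular, Weierstrass (normal), Picard, Cauchy and Fejér kernels. All six are smooth of every degree at the origin, as are the Epanechnikov and biweight kernels. Among these, only the normal can be carried to $S$ by the weights (2.2). For each of the others, the limit in Theorem 6.2 is strictly greater than one.

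(ii) The polynomial kernel $B$ of Section 5 also fails, but narrowly. Lemma 5.3 gives $|G(t)|\le Ct^{-\ell/2}$ for $t>1$. Hence, for large even $\ell$,
$$1<\kappa(\mathcal J(B))\le\int_0^\infty G^2\le1+C/\ell.$$

(iii) The bandwidths $b,2b,\dots,mb$ lead to $S$ from no symmetric density at all, however $b$ depends on $m$. In the proof of Theorem 3.3 they would give a positive multiple of $T=\sum E_j/j^2$. For this variable,
$$ET^s=2\,\Gamma(1+s)\,(1-2^{1-2s})\,\zeta(2s)$$
[see Biane, Pitman and Yor (2001), who study Mellin transforms of such sums]. A zero of $\zeta$ on the critical line would then be a zero of $\Psi$ with $\operatorname{Re}z=-\frac14$, contradicting (4.1).

## 7. Concluding Remarks

Both the suggestion and the doubt in SW(1980) were well founded. The Fourier integral estimate is a limit of jackknifed estimates. Among densities that are infinitely differentiable near the origin, however, only the normal produces it, and then only when no single bandwidth contributes a fixed share of $\sum c_j^{-2}$. With $k$ derivatives there are further solutions, and their greatest possible distance from normality has exact order $1/k$.

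Our results concern one nonnegative kernel used at several bandwidths, with the weights (2.2). They do not cover combinations of differently shaped kernels, or weights that cancel other powers of the bandwidth, as would be appropriate for the Cauchy and Fejér kernels. Theorem 6.2 compares the best choices of bandwidths for a given $h$, and it places no limit on their number.

Finally, Theorem 3.3 characterizes weak convergence for every symmetric density. We do not know whether, for every square integrable $K$ satisfying its condition, the bandwidths can be chosen to give convergence in $L^2$.
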